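# A short proof of a corrected convergence theorem for the variable target value method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sherali, Choi and Tuncbilek state that their variable target value method (VTVM) is ε-optimal in the limit for all nonnegative deflection parameters that keep the directions bounded. We show that this statement is false in that generality, and give a short proof of a corrected version. The correction requires one of two additional conditions: the deflection parameters are eventually at most one, or a sign condition, which the original proof needs at all late iterations, holds infinitely often. This covers every run to which the original argument applies. It also covers the pure subgradient strategy, and any bounded deflection strategy whose direction is reset after each unsuccessful outer loop. The main simplification is a single contraction inequality, which replaces the original case analyses of tolerances and targets.

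*Keywords:* Nondifferentiable optimization; Deflected subgradient directions; Target values; Polyak step-length

## 1. Introduction

We are concerned with the convex program

$$\text{NDO:}\quad \text{Minimize } \{f(x):x\in X\},\tag{1}$$

in which $X\subseteq\mathbb R^n$ is nonempty, closed and convex, and $f:\mathbb R^n\to\mathbb R$ is convex with bounded subgradients on $X$. An optimum $x^*$ is assumed to exist, and $f^*=f(x^*)$.

A deflected subgradient method moves from $x_k$ along $d_k=-g_k+\psi_kd_{k-1}$, where $g_k\in\partial f(x_k)$ and $\psi_k\ge0$, and then projects onto $X$. The pure strategy takes $\psi_k=0$. Other choices include the modified gradient technique (MGT) of Camerini et al. [1] and the average direction strategy (ADS) of Sherali and Ulular [10]. We assume throughout that, for some $M$,

$$\|d_k\|\le M\quad\text{for all }k.\tag{2}$$

Step-lengths of the kind introduced by Polyak [7] need a target value in place of the unknown $f^*$. Kim et al. [4], Goffin and Kiwiel [3], and Nedić and Bertsekas [6] give rules for adjusting this target. Algorithm VTVM of Sherali et al. [8] combines such a rule with deflected directions. Theorem 1 of [8] asserts that, under (2), the incumbent values converge to a limit $\bar z\le f^*+\varepsilon$, where $\varepsilon>0$ is a prescribed tolerance. Related schemes are analyzed by Sherali and Lim [9], Lim and Sherali [5], and d'Antonio and Frangioni [2]. We make no claim about those variants.

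Our purpose is to simplify the proof of this theorem. **It cannot be proved exactly as stated, because it is false.** It fails for $f(x)=|x|$ with the constant deflection parameter 2, and it can also fail for ADS and MGT. The gap is as follows. Lemma 1 of [8] derives

$$d_{k-1}^{T}(x^*-x_k)\ge0\tag{3}$$

by induction from $d_0=0$, assuming that no target lies below $f^*$. The lemma is later applied to a tail of the run. That tail inherits a direction formed under earlier targets, which may have been too low, so the induction has no base case.

We prove that $\bar z\le f^*+\varepsilon$ whenever (3) holds, or $\psi_k=0$, at infinitely many iterations. Thus nothing that the original argument establishes is lost. We also prove it whenever $\psi_k\le1$ eventually, and the constant 1 is best possible.

The induction behind (3) goes back to [1], and the distance estimate to [7]. Our Lemma 1 is the calculation of [8, Lemma 1] with a slack term retained. The final contradiction follows the pattern of [6,8]; You and Li [11, Section 3.2] give a short version for undeflected steps and a different target rule. The simplification lies in our Lemma 2, which replaces Lemmas 2 and 3 of [8] by one inequality. There is then no need to show that the tolerances become constant, or that the targets enter and remain in an interval.

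Section 2 states the algorithm, Section 3 proves the corrected theorem, and Section 4 gives the counterexamples.

## 2. The algorithm VTVM

As in the analysis of [8], we impose no iteration limit and stop only at a zero subgradient. Such a stop yields an optimum, so we consider infinite runs.

**Notation:**

- At iteration $k$: $f_k=f(x_k)$, $z_k=\min_{j\le k}f_j$ is the incumbent value, and $\hat w_k$ is the target in use.
- In outer loop $\ell$: $w_\ell$ is the target, $\varepsilon_\ell$ is the acceptance tolerance, $y_\ell$ is the incumbent value on entry, and $D_\ell=y_\ell-y_{\ell+1}\ge0$ is the improvement achieved.
- $P_X$ is the projection onto $X$, and $\bar z\ge f^*$ is the limit of the nonincreasing sequence $\{z_k\}$.

**Algorithm (VTVM)**

*Initialization.* Choose $\varepsilon>0$, $\sigma\in(0,1)$, $\eta\in(0,1]$, $\underline\beta\in(0,1]$, positive integers $\bar\tau,\bar\gamma$, and $x_1\in X$. Given a lower bound $LB\le f^*$, possibly $-\infty$, set

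$$w_1=\max\{LB,\ f_1-\|g_1\|^2/2\},\qquad \varepsilon_1=\sigma(f_1-w_1),$$

along with $d_0=0$ and $k=\ell=1$.

*Step 1 (Move).* Form $d_k=-g_k+\psi_kd_{k-1}$, using $\psi_k=0$ if this vector would otherwise vanish. With $\beta_k\in[\underline\beta,1]$, compute

$$\lambda_k=\beta_k\frac{f_k-w_\ell}{\|d_k\|^2},\qquad x_{k+1}=P_X[x_k+\lambda_kd_k].\tag{4}$$

*Step 2 (Test).* If $f_{k+1}<z_k$ and $z_{k+1}\le w_\ell+\varepsilon_\ell$, go to Step 3(a). Failing this, go to Step 3(b) if the current loop has lasted $\bar\tau$ iterations or the count of consecutive nonimprovements has reached $\bar\gamma$. In all other cases, increase $k$ by one and go to Step 1.

*Step 3(a) (Success).* Set $y_{\ell+1}=z_{k+1}$ and

$$w_{\ell+1}=y_{\ell+1}-\varepsilon_\ell-\eta D_\ell,\tag{5}$$

and go to Step 4.

*Step 3(b) (Failure).* Set $y_{\ell+1}=z_{k+1}$ and

$$w_{\ell+1}=\tfrac12(y_{\ell+1}-\varepsilon_\ell+w_\ell).\tag{6}$$

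Optionally *restart*: replace $x_{k+1}$ by the incumbent solution and take $\psi_{k+1}=0$. As in [8], only finitely many restarts are allowed.

*Step 4 (New loop).* Set $\varepsilon_{\ell+1}=\max\{\sigma(y_{\ell+1}-w_{\ell+1}),\varepsilon\}$, increase $k$ and $\ell$ by one, and go to Step 1.

**Remark 1.** The symbol $\psi_k$ denotes the value actually used, with $\psi_1=0$. We call an iteration with $\psi_k=0$ a *reset*. Unlike a restart, a reset does not involve returning to the incumbent. The rules in [8] for tuning $\beta_k$ and $\bar\gamma$ play no role below, and the counters matter only in that every outer loop is finite.

**Remark 2.** We always have $f_k\ge z_k\ge\hat w_k$, and hence $\lambda_k\ge0$. Indeed, $z_1\ge w_1$, and an improvement that takes the incumbent value below the target triggers Step 3(a). Update (5) gives a target of at most $z_{k+1}$, while (6) averages two numbers that are at most $z_{k+1}$.

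## 3. Convergence analysis

Define

$$c_k=\psi_kd_{k-1}^T(x^*-x_k),\qquad b_k=c_k+\hat w_k-f^*.$$

**Lemma 1.** *At every iteration,*

$$c_{k+1}\ge\psi_{k+1}b_k.\tag{7}$$

*Unless iteration $k$ ends in a restart, we also have*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\lambda_kb_k.\tag{8}$$

**Proof.** At a restart both sides of (7) vanish, so assume there is none. The subgradient inequality, (4) and Remark 2 give

$$d_k^T(x^*-x_k)\ge f_k-f^*+c_k\ge\lambda_k\|d_k\|^2+b_k.\tag{9}$$

Since $P_X$ is nonexpansive, $\|x_{k+1}-x_k\|\le\lambda_k\|d_k\|$. Hence (9) yields $d_k^T(x^*-x_{k+1})\ge b_k$, which proves (7). Likewise, $\|x_{k+1}-x^*\|^2\le\|x_k+\lambda_kd_k-x^*\|^2$. Expanding the right side and using (9) proves (8). □

**Lemma 2.** *The targets converge to $\bar z-\varepsilon$.*

**Proof.** Put $e_\ell=y_\ell-\varepsilon-w_\ell$. For $\ell\ge2$, Step 4 gives $0\le\varepsilon_\ell-\varepsilon\le\sigma|e_\ell|$. Updates (5) and (6) read, respectively,

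$$e_{\ell+1}=(\varepsilon_\ell-\varepsilon)+\eta D_\ell,\qquad e_{\ell+1}=\tfrac12\big[e_\ell+(\varepsilon_\ell-\varepsilon)-D_\ell\big].$$

In both cases,

$$|e_{\ell+1}|\le\frac{1+\sigma}{2}\,|e_\ell|+D_\ell.\tag{10}$$

Since $(1+\sigma)/2<1$ and $D_\ell\to0$, it follows that $e_\ell\to0$. As $y_\ell\to\bar z$, the result follows. □

**Theorem 1.** *Let Algorithm VTVM satisfy (2) and at least one of the following:*

*(a) $c_k\ge0$ for infinitely many $k$;*

*(b) $\psi_k\le1$ for all sufficiently large $k$.*

*Then $\{z_k\}\to\bar z$, where $\bar z\le f^*+\varepsilon$.*

**Proof.** Suppose that $\bar z-\varepsilon>f^*$. By Lemma 2, there are $\delta>0$ and an index $K$ beyond all restarts such that $f^*+\delta\le\hat w_k\le\bar z-\delta$ for $k\ge K$. For these $k$, (2), (4) and (7) give

$$\lambda_k\ge\underline\beta\delta/M^2,\qquad b_k\ge c_k+\delta,\qquad c_{k+1}\ge\psi_{k+1}(c_k+\delta).\tag{11}$$

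Some $j\ge K$ has $c_j\ge0$. This is immediate under (a). Under (b), it follows because $c_{k+1}\ge\min\{0,c_k+\delta\}$ for all large $k$.

By (11), $c_k\ge0$ for every $k\ge j$. Then (8) shows that $\|x_k-x^*\|^2$ decreases by at least $2\underline\beta\delta^2/M^2$ at every subsequent iteration, which is impossible. □

Condition (a) holds whenever (3) holds on a tail of the run, as the proof in [8] requires. The following consequences put no bound on the size of $\psi_k$.

**Corollary 1.** *Under (2), we have $\bar z\le f^*+\varepsilon$ in each of these cases:*

*(i) there are infinitely many resets, as with the pure subgradient strategy;*

*(ii) for some $K$, we have $\psi_K=0$ and $\hat w_k\ge f^*$ for all $k\ge K$;*

*(iii) every visit to Step 3(b) is followed by a reset at the next iteration.*

**Proof.** In case (i), $c_k=0$ infinitely often. In case (ii), $c_K=0$, and (7) gives $c_k\ge0$ for all $k\ge K$. Theorem 1(a) applies to both.

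In case (iii), we may assume by (i) that there are finitely many failures. Let $K$ be the iteration following the last one, or $K=1$ if there is none. Then $\psi_K=0$. A success cannot raise the target, since it requires $y_{\ell+1}-\varepsilon_\ell\le w_\ell$. Hence Lemma 2 gives $\hat w_k\ge\bar z-\varepsilon$ for all $k\ge K$. If $\bar z-\varepsilon>f^*$, case (ii) gives a contradiction. □

**Remark 3.** These results also hold for the two variants described in [8]. If $\varepsilon_\ell\equiv\varepsilon$, the proofs are unchanged. The other variant replaces (5) by

$$w_{\ell+1}=y_{\ell+1}-\max\{\varepsilon_\ell+\eta D_\ell,\ r|y_{\ell+1}|\},$$

where $r>0$ is divided by a fixed $\bar r>1$ whenever the second term is selected. On those occasions, the right side of (10) gains the term $r|y_{\ell+1}|$. These extra terms are summable because $\{y_\ell\}$ is bounded, so Lemma 2 still holds. Remark 2 and Corollary 1 are unaffected, since the modified target is no higher than (5).

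## 4. Counterexamples

We now show that (2) alone is insufficient.

**Example 1.** Take $f(x)=|x|$, $X=\mathbb R$, $x_1=-0.2$ and $LB=-\infty$, with no restarts. Use the values $\beta_1=0.95$ and $\varepsilon=0.1$ from [8], and let $\psi_k=2$ for $k\ge2$. Then $d_1=1$, $\lambda_1=0.475$ and $x_2=0.275$. Inductively, for $k\ge2$ we have $g_k=1$, $d_k=-1+2=1$, and $x_{k+1}\ge x_k$ by Remark 2. Thus (2) holds, but $\bar z=0.2>f^*+\varepsilon$.

The failure persists under any prescribed finite period of restarts. It also occurs for the two strategies singled out in [8], namely

$$\text{ADS: }\ \psi_k=\frac{\|g_k\|}{\|d_{k-1}\|},\qquad\quad \text{MGT: }\ \psi_k=\theta\,\frac{\max\{0,g_k^Td_{k-1}\}}{\|d_{k-1}\|^2},$$

where $\theta=1.5$ is customary.

**Proposition 1.** *Fix the parameters of VTVM, with $LB=-\infty$, together with a number $a>0$ and an integer $N\ge0$. Suppose that no restart occurs after iteration $N$. Let the deflection rule be a constant $\psi>1$, or ADS, or MGT with $1<\theta<2$. Then there are a polyhedral instance of NDO in $\mathbb R^2$, a starting point and a choice of subgradients for which (2) holds and $z_k=f^*+a$ for all $k$.*

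**Proof.** Let $\psi>1$ be the given constant in the first case, $\psi=2$ for ADS, and $\psi=\sqrt{\theta/(2\theta-2)}$ for MGT. Put

$$\mu=2^{-N-1}\underline\beta,\qquad p=R\sqrt{2\psi+1},\qquad q=R\sqrt{2\psi-1},$$

where $R>0$ is so large that $(\psi-1)(\mu p^2-a)\ge a$. Define

$$u_\pm=(p,\pm q),\qquad v_\pm=\psi u_\pm-u_\mp.$$

From $\|u_\pm\|^2=4\psi R^2$ and $u_+^Tu_-=2R^2$, we obtain

$$\|v_\pm\|^2=4\psi^3R^2,\qquad v_\pm^Tu_\pm=(4\psi^2-2)R^2.$$

Consequently, if $d_{k-1}=u_\pm$ and $g_k=v_\pm$, the deflection rule in question gives $\psi_k=\psi$ and $d_k=u_\mp$.

Now let

$$X=\mathbb R\times\{0\},\qquad f(x)=\max\{-u_+^Tx,\ v_+^Tx,\ v_-^Tx\},\qquad x_1=(-a/p,0).$$

Then $f(s,0)=\max\{-ps,(\psi-1)ps\}$, so $f^*=0$ and $f_1=a$. The only subgradient at $x_1$ is $-u_+$. On the ray

$$S=\{(s,0):(\psi-1)ps\ge a\},$$

we have $f\ge a$, and both $v_+$ and $v_-$ are subgradients.

We show by induction that every step has direction $u_+$ or $u_-$ and ends in $S$. As long as this holds, the incumbent remains $x_1$. Every target update is then of type (6), so $a-w_{\ell+1}\ge(a-w_\ell)/2$. Each new step starts either at $x_1$ or in $S$.

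A step from $x_1$ occurs initially or after a restart, so $k\le N+1$ and $d_k=u_+$. Since $a-w_1=\|u_+\|^2/2$, we get $\lambda_k\ge\mu$. The new point $(-a/p+\lambda_kp,0)$ lies in $S$ by the choice of $R$.

For a step from $S$ with $d_{k-1}=u_\pm$, choose $g_k=v_\pm$. Then $d_k=u_\mp$ has first coordinate $p>0$, and $\lambda_k\ge0$, so the new point again lies in $S$.

Hence $\|d_k\|$ is constant and $z_k=a$ for all $k$. □

Taking $a>\varepsilon$ contradicts the unrestricted statement in [8]. For a constant deflection parameter $\psi\ge0$, Theorem 1 and Proposition 1 show that the guarantee holds for all runs satisfying (2) if and only if $\psi\le1$. For ADS and MGT, the resets of Corollary 1(iii) restore it.
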